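# Strong convergence of the proximal point algorithm on generic Hadamard manifolds of infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity terms are added to the proximal point algorithm because the plain algorithm may converge only weakly. We show that on infinite-dimensional Hadamard manifolds this failure is exceptional. Consider all smooth metrics of nonpositive curvature on a Hilbert space that dominate the flat metric and have derivatives bounded on bounded sets. For a residual set of them, the proximal point algorithm with $\sum\lambda_n^2=\infty$ converges strongly for every monotone operator that satisfies the range condition and has a zero. For the same metrics, convex gradient flows, Krasnoselskii–Mann iterations with constant weight, cyclic projections and ergodic means of nonexpansive mappings converge strongly whenever the problem has a solution. The proof rests on a criterion for strong convergence in terms of the holonomy of the solution set. The criterion holds for every metric in the class, including that of the complex Hilbert ball.

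*Keywords:* Hadamard manifold, proximal point algorithm, monotone operator, strong convergence, holonomy, Baire category

*2020 MSC:* Primary 47H05; Secondary 47H09, 47H25, 47J25, 53C29, 58B20

## 1 Introduction

Let $A$ be a monotone operator with resolvents $J_\lambda$. The problem

$$\text{find } x \text{ such that } 0\in A(x) \tag{1.1}$$

includes convex minimization and variational inequalities. Martinet [21] and Rockafellar [24] proposed to solve it by the proximal point algorithm

$$x_{n+1}=J_{\lambda_n}x_n. \tag{1.2}$$

In a Hilbert space, (1.2) converges weakly if (1.1) has a solution and $\sum\lambda_n^2=\infty$ [8]. Güler [13] showed that the convergence need not be strong. The same defect affects the Krasnoselskii–Mann iteration [12], gradient flows [6] and alternating projections [15]. It affects Baillon's ergodic means [4] even for firmly nonexpansive mappings, as Bauschke and Tung [7] recently showed.

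The usual remedy is to modify the algorithm. Kamimura and Takahashi [16] added an anchor, and Takahashi [26] added a contraction $f$. Heydari, Khadem and Ranjbar [14] proved strong convergence in Hadamard spaces of the viscosity method

$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J_{\lambda_n}x_n. \tag{1.3}$$

For (1.2) itself, the general results in Hadamard spaces give $\Delta$-convergence [2, 17, 11]. The known conditions for strong convergence concern compactness or the particular problem: strong monotonicity, symmetry [9, 5], or a solution set with an interior point [22].

In this paper we ask whether a typical infinite-dimensional Hadamard manifold needs the term $\alpha_nf(x_n)$ for strong convergence. It does not. Let $\mathcal M(H)$ be the Baire space of metrics described in the abstract. Up to isometry, it contains every Hadamard manifold modelled on $H$ whose curvature tensor has all covariant derivatives bounded on bounded sets. We prove the following.

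- For every metric in $\mathcal M(H)$, the algorithm (1.2) with $\sum\lambda_n^2=\infty$ converges strongly if the holonomy algebra of the zero set contains a Fredholm operator (Theorem 3.1).
- For a residual set of metrics, no condition on the zero set is needed except that it be nonempty. For these metrics, every bounded asymptotically regular orbit of a nonexpansive mapping also converges strongly (Theorem 3.3).
- For the same metrics, the ergodic means of every nonexpansive mapping with a fixed point converge strongly (Theorem 4.3).

So the metrics in $\mathcal M(H)$ that admit any of the five kinds of counterexample above form a meagre set, which contains the flat metric. Monotonicity and convexity always refer to the metric in use. We obtain no rate, and (1.3) remains useful for selecting a particular solution.

The proof has two sources. One is the argument of Bruck [9] and Baillon [5] for even functions and odd mappings, together with Bruck's almost-orbits [10]. We show that parallel transport around loops in the solution set can take the place of symmetry. The other is the work of Lytchak and Petrunin [20] on convex sets in generic manifolds of finite dimension. From it we take the approximation of parallel transport by midpoint maps and the use of higher derivatives of the curvature. Their transversality argument is finite-dimensional, and we replace it by explicit oscillating perturbations.

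Section 2 collects the tools. Section 3 proves the criterion and the genericity theorem. Section 4 treats convex minimization, fixed points, ergodic means and the Hilbert ball.

## 2 Preliminaries

Let $H$ be an infinite-dimensional real Hilbert space with norm $|\cdot|$. A smooth map between Banach spaces is called *regular* if it and each of its derivatives are bounded on bounded sets.

**Definition 2.1.** $\mathcal M(H)$ is the set of Riemannian metrics $g_z(v,w)=\langle G(z)v,w\rangle$ on $H$ such that $G$ is regular, $G\ge I$, and the sectional curvature is nonpositive. It carries the topology of uniform convergence of each derivative on bounded sets.

This is a closed subset of a Fréchet space, hence a Baire space. The manifolds mentioned in the introduction belong to it when written in normal coordinates.

Fix $g\in\mathcal M(H)$, and write $M=(H,g)$ with distance $d$. By the Cartan–Hadamard theorem [19, Chapters IX and XI], $M$ is a Hadamard space, and each $\exp_p$ is a diffeomorphism, with inverse $\log_p$. Moreover $\operatorname{Hess}d^2(p,\cdot)\ge2g$. On bounded sets $d$ is equivalent to the norm distance, so strong convergence means the same for both.

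The maps $\exp$ and $\log$, and the parallel transport $\Pi_{p\to y}$ along $[p,y]$, are regular in all variables. Put $\Phi_y(z)=\frac12z\oplus\frac12y$. The Jacobi equation gives, in operator norm and uniformly on bounded sets,

$$(d\log_p)_y=\Pi_{y\to p}+O(d^2(p,y)),\qquad 2(d\Phi_y)_p=\Pi_{p\to\Phi_y(p)}+O(d^2(p,y)). \tag{2.1}$$

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$, and let $H_\omega\supset H$ be the Hilbert space ultrapower. A regular map extends termwise to a regular map of ultrapowers, and this extension commutes with differentiation. So $g$ extends to $g_\omega\in\mathcal M(H_\omega)$, whose curvature, geodesics and distance are the ultralimits of those of $g$. We put $M_\omega=(H_\omega,g_\omega)$. Nonexpansive mappings of $M$ extend termwise to $M_\omega$.

Monotone operators are understood as in [14, 17], with values in the dual space of [1]. The range condition says that every $J_\lambda$ is defined on all of $M$. For $a=J_\lambda x$ and $b=J_\mu y$, monotonicity reads

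$$\mu\big[d^2(a,b)+d^2(x,a)-d^2(x,b)\big]+\lambda\big[d^2(a,b)+d^2(y,b)-d^2(y,a)\big]\le0. \tag{2.2}$$

We call any family $(J_\lambda)_{\lambda>0}$ of self-mappings satisfying (2.2) a *resolvent family*. Proximal mappings of convex functions and resolvents of monotone vector fields are examples. The property passes to $M_\omega$. Taking $\lambda=\mu$ and using the Cauchy–Schwarz inequality of Hadamard spaces shows that each $J_\lambda$ is nonexpansive.

**Definition 2.2.** A *scheme* is a sequence $(T_n)$ of one of two types:

(I) $T_n=T$ for a nonexpansive mapping $T:M\to M$;

(II) $T_n=J_{\lambda_n}$ for a resolvent family, where $\sum\lambda_n^2=\infty$.

Put $U_{n,m}=T_{m-1}\cdots T_n$. A bounded sequence $w=(w_i)$ is an *almost-orbit* if $\sup_{m\ge n}d(U_{n,m}w_n,w_m)\to0$ as $n\to\infty$. It is *admissible* if, in addition, $d(T_kw_i,w_i)\to0$ as $i\to\infty$ for every $k$.

**Lemma 2.3.** (i) In a scheme of type (II) with a common fixed point, every orbit is admissible.

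(ii) If $w,w'$ are almost-orbits, then $d(w_i,w_i')$ converges, and $((1-t)w_i\oplus tw_i')$ is an almost-orbit for each $t\in[0,1]$. This sequence is admissible if $w$ and $w'$ are.

*Proof.* (i) Taking $y=a$ in (2.2) and using the triangle inequality gives

$$d(J_\mu J_\lambda x,J_\lambda x)\le\frac\mu\lambda\, d(J_\lambda x,x).$$

Hence $s_n=d(x_n,x_{n+1})/\lambda_n$ is nonincreasing. Taking for $y$ a fixed point $p$ gives $d^2(x_{n+1},p)+\lambda_n^2s_n^2\le d^2(x_n,p)$. Thus the orbit is bounded and $s_n\to0$. Finally, $d(J_\mu x_{n+1},x_{n+1})\le\mu s_n$.

(ii) We have $d(w_m,w_m')\le d(w_n,w_n')+o(1)$ as $n\to\infty$, uniformly in $m\ge n$. So the distance converges.

Let $U$ be nonexpansive and $\ell=d(a,b)$. Suppose that $d(Ua,a')\le\varepsilon$, $d(Ub,b')\le\varepsilon$ and $d(a',b')\ge\ell-\varepsilon$. The image of $(1-t)a\oplus tb$ lies within $t\ell+\varepsilon$ of $a'$ and within $(1-t)\ell+\varepsilon$ of $b'$. The CN-inequality therefore gives

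$$d^2\big(U((1-t)a\oplus tb),\,(1-t)a'\oplus tb'\big)\le2\ell\varepsilon+\varepsilon^2.$$

Apply this with $U=U_{n,m}$ to obtain an almost-orbit. Apply it with $U=T_k$, $a'=a$ and $b'=b$ to obtain admissibility. □

Given a scheme, consider the symmetric kernels

$$D(i,j)=d^2(w_i,w_j')+d^2(w_j,w_i'),\qquad w,w'\text{ admissible}.$$

Let $\mathcal D$ be the uniformly closed convex cone that they generate.

**Lemma 2.4.** Every $D\in\mathcal D$ has the following properties.

(i) $D(i,i)$ converges to a limit $D_\infty$.

(ii) For each $\varepsilon>0$ there is $n_0$ such that $\limsup_j[D(m,j)-D(n,j)]\le\varepsilon$ whenever $m\ge n\ge n_0$.

(iii) $D_\infty\le\liminf_n\limsup_jD(n,j)$.

Moreover, an admissible sequence $x$ with $\liminf_n\liminf_jd(x_n,x_j)=0$ converges strongly to a common fixed point.

*Proof.* The three properties survive uniform limits, so let $D$ be a finite positive combination of generators. Lemma 2.3 gives (i). Property (ii) follows from

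$$d(w_m,w_j')\le d(w_m,U_{n,m}w_n)+d(w_n,w_j')+d(U_{n,m}w_j',w_j'),$$

since the last term tends to $0$ as $j\to\infty$.

We prove (iii) first for type (I). For $j,k\ge n$,

$$d(w_k,w'_{k+j-n})\le d(w_n,w_j')+\varepsilon_n,$$

where $\varepsilon_n\to0$. Admissibility gives $d(w_i',w'_{i+1})\to0$. Letting $k\to\infty$ yields $D_\infty\le D(n,j)+o(1)$ as $n\to\infty$, uniformly in $j\ge n$.

For type (II), replace each sequence by the exact orbit of its $n$th term. This changes $D$ on $\{i,j\ge n\}$ by a uniform amount that tends to $0$ with $n$. For the new kernel, (2.2) gives an inequality of Kobayashi's type [18]:

$$(\lambda_i+\lambda_j)D(i+1,j+1)\le\lambda_jD(i,j+1)+\lambda_iD(i+1,j).$$

The corresponding equality is satisfied by

$$e(i,j)=\int_{\mathbb R}\prod_{n\le l<i}\frac1{1-\sqrt{-1}\,\xi\lambda_l}\ \prod_{n\le l<j}\frac1{1+\sqrt{-1}\,\xi\lambda_l}\ \frac{d\xi}{\pi(1+\xi^2)}.$$

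This kernel is symmetric and positive. Indeed, it is the expectation of $\exp(-|s_i-s_j'|)$, where $s_i$ and $s'_j$ are sums of independent exponential variables with means $\lambda_l$. Since $\sum\lambda_l^2=\infty$, dominated convergence gives $e(k,k)\to0$.

Let $\beta>\limsup_jD(n,j)$. Choose $\Lambda$ such that $D(n,j)\le\beta+\Lambda e(n,j)$ for all $j\ge n$. Symmetry and induction on $i+j$ give $D\le\beta+\Lambda e$ for all $i,j\ge n$. Hence $D_\infty\le\beta$, which proves (iii).

For the last assertion, apply (ii) to $D(i,j)=2d^2(x_i,x_j)$. Choose $n\ge n_0$ and $j_k\to\infty$ with $D(n,j_k)<\varepsilon$. Then $\limsup_kD(m,j_k)\le2\varepsilon$ for every $m\ge n$. So $x$ is Cauchy, and its limit is fixed by admissibility. □

Let $K\subset M$ be convex and $p\in K$. We use three objects.

- $V_p$ is the closed linear span of $\log_pK$.
- $\operatorname{Hol}(K,p)$ is the norm closure of the group of parallel transports along closed geodesic polygons in $K$ based at $p$.
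- The *holonomy algebra* $\mathfrak h(K,p)$ is the set of bounded skew-adjoint operators $F$ with $e^{tF}\in\operatorname{Hol}(K,p)$ for all real $t$.

By the Lie product formula, $\mathfrak h(K,p)$ is a closed linear space. Transport along a segment of $K$ conjugates the algebras at its endpoints. We say that $K$ has *Fredholm holonomy* if these algebras contain a Fredholm operator.

Let $R$ be the curvature tensor, and put $R^k(X,Y)=(\nabla^k_{X,\dots,X}R)(X,Y)$.

**Lemma 2.5.** (i) If $X,Y\in V_p$, then $R(X,Y)\in\mathfrak h(K,p)$.

(ii) Let $X$ be tangent at $p$ to a nontrivial segment in $K$, and let $Y\in V_p$. Then, for every $k\ge0$, the operator $R^k(X,Y)$ belongs to $\mathfrak h(K,p)$ and maps $V_p$ into itself.

*Proof.* (i) Let $X,Y\in\log_pK$. The triangle with vertices $p,\exp_psX,\exp_psY$ has holonomy $I\pm\frac12s^2R(X,Y)+O(s^3)$, with the sign given by its orientation. Suitable powers converge to $e^{tR(X,Y)}$ as $s\to0$. Bilinearity and continuity give the general case.

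(ii) For $p',y\in K$, the map $\log_p$ sends $[p',y]$ into $V_p$. Differentiating at $p'$ gives $(d\log_p)_{p'}V_{p'}\subset V_p$. Subdivide $[p',p]$ finely and use (2.1). This gives $\Pi_{p'\to p}V_{p'}\subset V_p$, and equality follows by symmetry. In particular, $\mathfrak h(K,p)$ preserves $V_p$.

Extend $X$ and $Y$ to parallel fields along the segment. By (i), the operators $R(X(s),Y(s))$, transported back to $p$, lie in $\mathfrak h(K,p)$. So do their derivatives in $s$. □

## 3 Proximal point algorithm on generic Hadamard manifolds

We begin with the criterion, which holds for every metric in the class.

**Theorem 3.1.** Let $g\in\mathcal M(H)$, and let $(T_n)$ be a scheme on $M=(H,g)$. Suppose that some convex set $K$ of common fixed points has Fredholm holonomy. Then every admissible sequence converges strongly to a common fixed point.

*Proof.* Let $x$ be admissible, fix $q\in K$, and put $u_i=\log_qx_i$. In this proof $\|\cdot\|$ is the norm of $g_q$. Constant sequences in $K$ are admissible, so $\|u_i\|=d(x_i,q)$ converges.

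*Step 1. For every $Q\in\operatorname{Hol}(K,q)$, the kernel*

$$D_Q(i,j)=\|Qu_i-u_j\|^2+\|Qu_j-u_i\|^2$$

*belongs to $\mathcal D$.*

It suffices to treat transport along a polygon. For $p,y\in K$, divide $[p,y]$ into $l$ equal parts by points $p=p_0,\dots,p_l=y$. The map $\Phi_{p_l}\cdots\Phi_{p_2}$ takes $p_0$ to $p_{l-1}$. By (2.1), its differential multiplied by $2^{l-1}$ is parallel transport up to an error $O(1/l)$.

Apply this to the successive vertices of the polygon, starting each time from the point just reached. For every $\varepsilon>0$ we obtain a composition $\Phi$ of maps $\Phi_y$ with $y\in K$, say $k$ of them. The point $q'=\Phi(q)$ is within $\varepsilon$ of $q$, and $2^kd\Phi_q$ is within $\varepsilon$ of $Q$ as an operator on $H$.

For small $\tau>0$, put

$$w_i=\Phi\big((1-2^k\tau)q\oplus2^k\tau x_i\big),\qquad w_i'=(1-\tau)q'\oplus\tau x_i.$$

Both sequences are admissible by Lemma 2.3. Uniformly in $i$,

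$$w_i=q'+\tau\,2^kd\Phi_qu_i+O(\tau^2),\qquad w_i'=q'+\tau\log_{q'}x_i+O(\tau^2).$$

Let $\tau\to0$ and then $\varepsilon\to0$. The kernel $\tau^{-2}d^2(w_i,w_j')$ converges uniformly to $\|Qu_i-u_j\|^2$. This proves the claim.

*Step 2. Averaging over the holonomy.*

Let $F\in\mathfrak h(K,q)$ be Fredholm, and let $P$ be the orthogonal projection onto its finite-dimensional kernel. The nonzero points of the spectrum of $F$ have moduli in some interval $[a,b]$ with $a>0$.

Let $\psi$ be the convolution of $1/(\pi(1+t^2))$ with a Fejér kernel whose Fourier transform is supported in $(-a,a)$. Then $\psi$ is even, $\int\psi=1$, and $\psi(t)\ge c_0/(1+t^2)$ for some $c_0>0$. Let $\zeta$ be an even Schwartz function whose Fourier transform equals $1$ on $[-b,b]$. For all sufficiently small $c\ge0$ we have $\psi-c\zeta\ge0$, and the spectral theorem gives

$$\int(\psi-c\zeta)(t)\,e^{tF}dt=P-cI,\qquad\int(\psi-c\zeta)=1-c.$$

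Integrate $\frac12D_{e^{tF}}$ against this nonnegative density. We find that $\mathcal D$ contains

$$D^c(i,j)=\|P(u_i-u_j)\|^2-c\|u_i-u_j\|^2+\|(I-P)u_i\|^2+\|(I-P)u_j\|^2. \tag{3.1}$$

*Step 3. Convergence.*

By Lemma 2.4(i) for $D^0$, the numbers $\|(I-P)u_i\|^2$ converge to some $\ell$. Let $v$ be a cluster point of $(Pu_i)$. Lemma 2.4(ii) for $D^0$ gives

$$\|Pu_m-v\|^2\le\|Pu_n-v\|^2+o(1)$$

as $n\to\infty$, uniformly in $m\ge n$. Hence $Pu_i\to v$.

Now fix a small $c>0$. Then $D^c_\infty=2\ell$, while

$$\limsup_jD^c(n,j)=2\ell-c\liminf_j\|u_n-u_j\|^2+o(1).$$

Lemma 2.4(iii) forces $\liminf_j\|u_n-u_j\|\to0$. Since $\exp_q$ is Lipschitz on bounded sets, the last assertion of Lemma 2.4 applies. □

The zero set of an operator may be a single point, and then it has no holonomy. We shall therefore apply Theorem 3.1 in the ultrapower, where a divergent sequence produces many fixed points.

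**Theorem 3.2.** There is a residual set $\mathcal G\subset\mathcal M(H)$ with the following property. If $g\in\mathcal G$, then every convex subset of $M_\omega$ that is not contained in a geodesic line has Fredholm holonomy.

*Proof.* Fix an integer $r\ge1$ and put $B=\{z\in H:|z|<r\}$. Let $\mathcal O_r$ be the set of metrics for which the conclusion holds for those convex sets that contain a segment of length $1/r$ lying in $\{|z|<r\}\subset H_\omega$. We show that every nonempty open set $\mathcal N\subset\mathcal M(H)$ has a nonempty open subset contained in $\mathcal O_r$. The set $\mathcal G=\bigcap_r\mathcal O_r$ is then residual and has the required property.

*Step 1. Two convex functions.*

Take $g_0\in\mathcal N$, and put $f=\varepsilon(1+d_{g_0}^2(0,\cdot))$ and $g=e^{2f}g_0$. For a plane with $g_0$-orthonormal basis $e_1,e_2$,

$$e^{2f}\sec_g=\sec_{g_0}-\sum_i\operatorname{Hess}f(e_i,e_i)+\sum_idf(e_i)^2-|df|_{g_0}^2\le-4\varepsilon.$$

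For small $\varepsilon$ we have $g\in\mathcal N$. Moreover $G\ge e^{2\varepsilon}I$, and the curvature has a negative upper bound on each bounded set. Hence all sufficiently $C^2$-small regular perturbations of $g$ with a given bounded support remain in $\mathcal M(H)$. From now on $\|\cdot\|$ is the norm of this $g$, and unit vectors refer to it.

Choose $p_1$ with $d(0,p_1)>1+\sup_Bd(0,\cdot)$. Choose $p_2\ne p_1$ on a geodesic line through $p_1$ perpendicular to $[0,p_1]$. Put $\varphi_i=d^2(p_i,\cdot)$, and let $\nu_i$ be the unit gradient of $\varphi_i$.

On $B$, the norms of $d\varphi_i$ are bounded below. The angle between $\nu_1$ and $\nu_2$ stays away from $0$ and $\pi$. Otherwise an ultralimit of points of $B$ would lie on the line through $p_1$ and $p_2$, whose distance from $0$ is $d(0,p_1)$.

Consequently there are $\eta,c_1>0$ such that the following holds at all points of $B$, and also at their ultralimits:

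$(*)$ If $w_i$ is a unit vector within $\eta$ of $\pm\nu_i$ for $i=1,2$, then the span of $w_1,w_2$ contains a unit vector $Y$ with $d\varphi_1(Y)=0$ and $|d\varphi_2(Y)|>c_1$.

Shrink $\mathcal N$ around $g$ so that every $g'\in\mathcal N$ satisfies three conditions on $B$:

- $\frac12g\le g'\le2g$;
- $\operatorname{Hess}_{g'}\varphi_i\ge g'$;
- the normalized $g'$-gradient of $\varphi_i$ is within $\eta/4$ of $\nu_i$.

Call a vector $X$ at a point of $B$ *transversal* if $\|X\|<2$ and $|d\varphi_i(X)|>1/(5r)$ for $i=1,2$. We shall arrange three conditions on the curvature of a metric $g'$. Each involves its own integer $N$ and is required at all points of $B$, for all transversal $X$.

$(a_i)$, $i=1,2$. For every unit $Y\in\ker d\varphi_i$ there is $k\in\{N,N+1\}$ such that $w=R^k(X,Y)Y$ has $\|w\|\ge1$, and $w/\|w\|$ is within $\eta$ of $\pm\nu_i$.

$(b)$ For every unit $Y\in\ker d\varphi_1$ with $|d\varphi_2(Y)|>c_1$ there is $k\in\{N,N+1\}$ such that $\|R^k(X,Y)Z\|\ge\|Z\|$ for all $Z$ in some closed subspace of codimension at most $16$.

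*Step 2. Curvature of an oscillating perturbation.*

Let $\bar g\in\mathcal N$ have connection $\nabla$ and curvature $\bar R$. Let $\varphi$ be a regular function and $S$ a regular symmetric $2$-tensor. Let $\chi$ be a regular function with bounded support, equal to $1$ on $B$. For $N\ge3$, put

$$u=\delta^N\cos(\varphi/\delta),\qquad h=\chi uS,\qquad\tilde g=\bar g+h.$$

Then $\nabla^jh=O(\delta^{N-j})$. So $\tilde g$ lies in any prescribed neighbourhood of $\bar g$ if we take first $N$ large and then $\delta$ small. On $B$,

$$\nabla^ju=\delta^{N-j}\big[\cos^{(j)}(\varphi/\delta)\,d\varphi^{\otimes j}+O(\delta)\big]. \tag{3.2}$$

The difference $\Gamma=\tilde\nabla-\nabla$ of the connections satisfies

$$2\tilde g(\Gamma(X,Y),Z)=\nabla_Xh(Y,Z)+\nabla_Yh(X,Z)-\nabla_Zh(X,Y).$$

Thus $\nabla^j\Gamma=O(\delta^{N-1-j})$. Regarded as $4$-tensors, the curvatures satisfy $\tilde R=\bar R+L+E$, where

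$$2L(X,Y,Z,W)=\nabla^2_{X,Z}h(Y,W)-\nabla^2_{X,W}h(Y,Z)-\nabla^2_{Y,Z}h(X,W)+\nabla^2_{Y,W}h(X,Z).$$

The remainder $E$ consists of contractions of $\bar R$ with $h$ and of terms quadratic in $\nabla h$. Hence $\nabla^jE=O(\delta^{N-j})$ and $\nabla^j\tilde R=O(1+\delta^{N-2-j})$.

The difference $\tilde\nabla^k\tilde R-\nabla^k\tilde R$ is a sum of contractions of $\nabla^{i_1}\Gamma,\dots,\nabla^{i_s}\Gamma$ and $\nabla^j\tilde R$, with $s\ge1$ and $\sum_l(i_l+1)+j=k$. Each of these is

$$O\big(\delta^{sN-k+j}(1+\delta^{N-2-j})\big)=O(\delta^{N-k}).$$

Therefore, for $k\in\{N,N+1\}$,

$$\tilde\nabla^k\tilde R=\nabla^kL+O(\delta^{N-k}). \tag{3.3}$$

All these estimates are uniform on $B$, in the norm of multilinear maps.

*Step 3. The three perturbations.*

For $(a_i)$, take $\varphi=\varphi_i$ and $S=\bar g$. If $d\varphi_i(Y)=0$, then (3.2) and (3.3) give

$$\tilde R^k(X,Y)Y=-\tfrac12\delta^{N-k-2}\Big[\cos^{(k+2)}(\varphi_i/\delta)\,d\varphi_i(X)^{k+1}\,\bar g(Y,Y)\operatorname{grad}_{\bar g}\varphi_i+O(\delta)\Big].$$

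At each point, one of two consecutive derivatives of the cosine has modulus at least $\frac12$. So, for small $\delta$, condition $(a_i)$ holds for $\tilde g$ with $2$ and $\eta/2$ in place of $1$ and $\eta$. It therefore holds as stated on a neighbourhood of $\tilde g$.

For $(b)$, choose an orthogonal operator $\mathbf j$ on $H$ with $\mathbf j^2=-I$. Put $\theta_z=\langle\mathbf jz,\cdot\rangle$, so that $d\theta(Z,W)=2\langle\mathbf jZ,W\rangle$. Take

$$\varphi=\varphi_1,\qquad \beta=d\varphi_2,\qquad S=\beta\otimes\theta+\theta\otimes\beta.$$

Fix $X$ and $Y$ as in $(b)$, and regard $\nabla^k_{X,\dots,X}L(X,Y,Z,W)$ as a bilinear form in $(Z,W)$. Expand its four summands by the Leibniz rule. The terms are of three kinds.

- Terms with two or more derivatives on $S$. They are $O(\delta^{N-k})$.
- Other terms in which the derivative in direction $Z$ or $W$ falls on $u$. Each is a linear form in $Z$ times a linear form in $W$. A summand yields at most three such products, containing $S$, $\nabla_XS$ and $\nabla_YS$ respectively.
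- Terms in which only the derivative in direction $Z$ or $W$ falls on $S$. Those with the factor $\nabla^{k+1}u(X,\dots,X,Y)$ are $O(\delta^{N-k})$, by (3.2) and $d\varphi_1(Y)=0$.

The remaining terms of the third kind add up to

$$\tfrac12\nabla^{k+1}u(X,\dots,X)\,\big[\nabla_ZS(Y,W)-\nabla_WS(Y,Z)\big].$$

Since $d\beta=0$, the bracket equals $\beta(Y)\,d\theta(Z,W)$ plus four forms of rank at most one. Thus, for all $Z$ in a closed subspace of codimension at most $16$ and all $W$,

$$\tilde g\big(\tilde R^k(X,Y)Z,W\big)=\delta^{N-k-1}\Big[\cos^{(k+1)}(\varphi_1/\delta)\,d\varphi_1(X)^{k+1}d\varphi_2(Y)\,\langle\mathbf jZ,W\rangle+O(\delta)|Z||W|\Big].$$

Choose $k$ so that the cosine factor has modulus at least $\frac12$, and take $W=\mathbf jZ$. For small $\delta$ we get $\|\tilde R^k(X,Y)Z\|\ge2\|Z\|$ on that subspace. Hence $(b)$ holds on a neighbourhood of $\tilde g$.

Starting from $g$, make the three perturbations in succession. Take each so small that the metric stays in $\mathcal N$ and in the neighbourhoods already obtained. This produces a nonempty open subset of $\mathcal N$ on which $(a_1)$, $(a_2)$ and $(b)$ all hold.

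*Step 4. These metrics belong to $\mathcal O_r$.*

Let $g'$ be such a metric. The three conditions pass to $g'_\omega$. Indeed, the strict inequalities in their hypotheses hold for $\omega$-almost all representatives. The equalities can be arranged by projecting and normalizing the representatives of $Y$. An ultraproduct of subspaces of codimension at most $16$ again has codimension at most $16$.

Let $K\subset H_\omega$ be $g'_\omega$-convex and not contained in a geodesic line. Suppose that it contains a segment $\gamma$ of length $1/r$ in $\{|z|<r\}$, parametrized by arc length. Since $(\varphi_i\circ\gamma)''\ge1$, the set where $|d\varphi_i(\gamma')|\le1/(5r)$ has length at most $2/(5r)$. So $X=\gamma'$ is transversal at some point $p$ of the segment.

We have $\dim V_p\ge2$, so $V_p$ contains a unit vector in each $\ker d\varphi_i$. By $(a_i)$ and Lemma 2.5, it contains a unit vector within $\eta$ of $\pm\nu_i$, for $i=1,2$. By $(*)$, it contains a vector $Y$ as in $(b)$.

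Now $(b)$ and Lemma 2.5 give an element of $\mathfrak h(K,p)$ that is bounded below on a closed subspace of finite codimension. This operator has finite-dimensional kernel and closed range. Being skew-adjoint, it is Fredholm. □

We can now prove the main result.

**Theorem 3.3.** Let $g$ belong to the residual set $\mathcal G\subset\mathcal M(H)$, and let $M=(H,g)$. Then every admissible sequence of every scheme on $M$ converges strongly to a common fixed point. In particular:

(i) Let $A$ be a monotone operator on $M$ that satisfies the range condition and has a zero, and let $\sum\lambda_n^2=\infty$. Then (1.2) converges strongly to a zero of $A$ from every starting point.

(ii) Let $T$ be a nonexpansive self-mapping of a closed convex set $C\subset M$. If $(T^nx)$ is bounded and $d(T^nx,T^{n+1}x)\to0$, then $T^nx$ converges strongly to a fixed point.

*Proof.* Suppose that an admissible sequence $x$ does not converge. By Lemma 2.4 it has no Cauchy subsequence. So it has a subsequence $(x_{n_j})$ whose terms are at mutual distance at least some $\varepsilon>0$.

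The ultralimits $y^l=(x_{n_{j+l}})_j$, $l\in\mathbb N$, form an infinite, bounded, $\varepsilon$-separated subset of $M_\omega$. Such a set cannot lie on a geodesic line. By admissibility, every $y^l$ belongs to the common fixed point set $K$ of the extended mappings $T_n$. This set is convex, so it has Fredholm holonomy by Theorem 3.2.

The sequence $x$ is still admissible in $M_\omega$. By Theorem 3.1 it converges there, and hence it is Cauchy in $M$. This is a contradiction.

Assertion (i) follows from Lemma 2.3(i), since the fixed points of $J_\lambda$ are the zeros of $A$ [17]. For (ii), use the scheme of type (I) given by $TP_C$, where $P_C$ is the metric projection. □

Part (i) covers the step sizes $\lambda_n\ge\lambda>0$ used in [14].

## 4 Applications

We first consider convex minimization. The facts used about gradient flows and projections are in [3].

**Theorem 4.1.** Let $g\in\mathcal G$, and let $f:M\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with a minimizer. Then every proximal sequence with $\sum\lambda_n^2=\infty$, and every trajectory of the gradient flow of $f$, converges strongly to a minimizer.

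*Proof.* The proximal mappings form a resolvent family, so the first assertion follows from Lemma 2.3(i) and Theorem 3.3.

The flow $(S_t)$ is nonexpansive on $\overline{\operatorname{dom}f}$ and has bounded trajectories. It satisfies $f(S_tx)\to\min f$ and

$$d^2(S_tx,S_{t+s}x)\le2s\,\big(f(S_tx)-\min f\big).$$

Theorem 3.3(ii), applied to $S_1$, shows that $S_nx$ converges. The displayed inequality extends the convergence to real times. The limit is a minimizer by lower semicontinuity. □

**Theorem 4.2.** Let $g\in\mathcal G$.

(i) Let $T$ be a nonexpansive self-mapping of a closed convex subset of $M$, with a fixed point, and let $0<t<1$. Then $x_{n+1}=(1-t)x_n\oplus tTx_n$ converges strongly to a fixed point of $T$.

(ii) Let $C_1,\dots,C_m\subset M$ be closed convex sets with a common point. Then $(P_{C_m}\cdots P_{C_1})^nx$ converges strongly to a common point, for every $x\in M$.

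*Proof.* In (i), a fixed point $p$ satisfies

$$d^2(x_{n+1},p)\le d^2(x_n,p)-t(1-t)d^2(x_n,Tx_n).$$

In (ii), a common point $p$ satisfies

$$d^2(P_{C_i}y,p)\le d^2(y,p)-d^2(y,P_{C_i}y).$$

In both cases the sequence is bounded and the individual steps tend to zero. Theorem 3.3(ii) gives convergence, and the vanishing of the steps identifies the limit. □

The next result requires no asymptotic regularity. The barycenter $b$ of $y_1,\dots,y_n$ is the minimizer of $\frac1n\sum_ld^2(y_l,\cdot)$. If $v$ is the minimum value, then [25]

$$v+d^2(b,y)\le\frac1n\sum_ld^2(y_l,y)\qquad\text{for all }y. \tag{4.1}$$

Also, replacing one $y_l$ by $y_l'$ moves $b$ by at most $d(y_l,y_l')/n$.

**Theorem 4.3.** Let $g\in\mathcal G$, and let $T$ be a nonexpansive self-mapping of a closed convex set $C\subset M$, with a fixed point. For every $x_0\in C$, the barycenters of $x_0,Tx_0,\dots,T^{n-1}x_0$ converge strongly to a fixed point of $T$.

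*Proof.* Replace $T$ by $TP_C$, and put $x_i=T^ix_0$. Let $\mathcal A$ be the set of almost-orbits of $T$, with distance $d_\infty(w,w')=\lim_id(w_i,w_i')$, and identify sequences at distance zero. By Lemma 2.3, termwise geodesics make $\mathcal A$ a CAT(0) space. It is complete, because a limit of a rapidly Cauchy sequence is obtained by concatenating sufficiently late blocks of its members. The shift $\sigma$ is a surjective isometry of $\mathcal A$.

Let $b^n_i$ be the barycenter of $x_i,\dots,x_{i+n-1}$, with minimum value $v_n(i)$. By (4.1),

$$d^2(T^mb^n_i,b^n_{i+m})\le v_n(i)-v_n(i+m).$$

So $v_n(i)$ decreases to a limit $v_n$, and $b^n\in\mathcal A$. Moreover,

$$d_\infty(b^n,\sigma b^n)=O(1/n),\qquad v_n=\frac1n\sum_{l<n}d_\infty^2(\sigma^lx,b^n).$$

Hence, for some $l<n$, the element $z^n=\sigma^{-l}b^n$ satisfies $d_\infty^2(x,z^n)\le v_n$ and $d_\infty(z^n,\sigma z^n)=O(1/n)$.

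Take a subsequence along which $v_n\to v:=\liminf_nv_n$, and let $p\in\mathcal A$ be the asymptotic center of the corresponding $z^n$. Then $\sigma p=p$. Also $d_\infty^2(x,p)\le v$, since $p$ lies in every closed ball that contains a tail of this subsequence. Applying (4.1) termwise gives

$$v_n+d_\infty^2(b^n,p)\le\frac1n\sum_{l<n}d_\infty^2(\sigma^lx,p)=d_\infty^2(x,p)\le v.$$

Therefore $d_\infty(b^n,p)\to0$.

Since $\sigma p=p$, the sequence $p$ is admissible. By Theorem 3.3 it converges to a fixed point $p_*$. Thus $\lim_n\lim_id(b^n_i,p_*)=0$.

We have $\sum_{l<n}\log_{b_i^n}x_{i+l}=0$, and $\log$ is Lipschitz in its base point on bounded sets. Hence

$$\Big|\frac1n\sum_{l<n}\log_{p_*}x_{i+l}\Big|\le C_0\,d(b^n_i,p_*),$$

with $C_0$ independent of $n$ and $i$. Splitting a long sum into blocks of length $n$, and then letting $n\to\infty$, shows that $m_N=\frac1N\sum_{i<N}\log_{p_*}x_i\to0$.

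Finally, $\frac1N\sum_{i<N}d^2(x_i,\cdot)$ has Hessian at least $2g$, and its gradient at $p_*$ is $-2m_N$. So $d(b^N_0,p_*)^2\le g_{p_*}(m_N,m_N)\to0$. □

Theorem 3.1 also applies to a classical space. On the open unit ball $\mathbb B$ of a complex Hilbert space, with the hyperbolic metric, Reich and Shafrir [23] studied the iterates of firmly nonexpansive mappings. A condition on just three solutions gives strong convergence there. Let $\Omega$ be the Kähler form of $\mathbb B$.

**Theorem 4.4.** Consider on $\mathbb B$ either the algorithm (1.2), for a monotone operator with the range condition and with $\sum\lambda_n^2=\infty$, or an asymptotically regular orbit of a nonexpansive mapping. Suppose that the set of zeros, respectively fixed points, contains points $q,y,y'$ with

$$\Omega(\log_qy,\log_qy')\ne0.$$

Then the sequence converges strongly. For $q=0$, the condition reads $\operatorname{Im}\langle y,y'\rangle\ne0$.

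*Proof.* The curvature tensor of $\mathbb B$ is bounded and parallel, so its metric belongs to $\mathcal M(H)$ in normal coordinates. Its holomorphic sectional curvature is a negative constant. Therefore $R(X,Y)$ is a nonzero constant times $\Omega(X,Y)\sqrt{-1}\,I$, plus an operator of real rank at most four. It is Fredholm when $\Omega(X,Y)\ne0$. Now apply Lemma 2.5(i) and Theorem 3.1 to the solution set. □
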